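# Population Recovery from Masked Data: The Exact Sample Exponent at Every Erasure Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many data sets are available only with most of their entries erased. In lossy population recovery, one learns a distribution on $\{0,1\}^d$ from samples in which each bit survives independently with probability $q$. For distributions on $k$ strings, polynomially many samples in $k$ are known to suffice, but the known degree grows like $2/q$. We show that, for every $q\in(0,1)$, the optimal degree for recovering the weights of $k$ given strings is
$$\alpha=\log_2(1+1/q).$$
Specifically, $\Theta(k^\alpha/\varepsilon^2)$ samples are necessary and sufficient for $\ell_1$ error $\varepsilon\lesssim1/\sqrt{\log k}$. If the strings are unknown and each has probability $\Omega(1/k)$, an additional $O(k^\alpha d\log(kd))$ samples suffice. The upper bounds follow from an extremal inequality: every set of $k$ strings admits an unbiased decoder with second moment at most $k^{\alpha-1}$, and subcubes attain this value exactly.

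## 1 Introduction

Learning a distribution from incomplete records is a basic task in statistics and machine learning. Survey respondents skip questions, sensors drop readings, and generative models are trained on images from which most pixels have been removed [2, 3]. No individual record can be completed on its own, so the learner must rely on structure shared across the data.

The simplest structural assumption is that the population consists of a limited number of types. This leads to *sparse lossy population recovery* [6, 15]. An unknown distribution $\mu$ is supported on at most $k$ strings of length $d$, and each bit of each sample is revealed with probability $q$. The strings need not be separated, so two types may differ in a single bit that is usually erased.

Without sparsity, the problem is well understood. Estimating every probability to accuracy $\delta$ takes $\delta^{-2\max\{1,(1-q)/q\}}$ samples, up to logarithmic factors [11]. Taking $\delta$ of order $\varepsilon/k$ learns a $k$-sparse distribution to $\ell_1$ error $\varepsilon$. However, the matching lower bound does not restrict the support size. It therefore leaves the following question open:

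> *How many masked samples does it take to learn a distribution on $k$ strings?*

Throughout, we write
$$\alpha=\log_2(1+1/q),\qquad \beta=\alpha-1 .$$
We prove three results, each valid for all $q\in(0,1)$.

1. Every set of $k$ strings has an unbiased decoder with second moment at most $k^\beta$ (Theorem 1). Consequently, $n$ samples determine a distribution on a given set of $k$ strings to expected squared $\ell_1$ error $k^\alpha/n$, in every dimension (Corollary 1).
2. If the support is unknown and its strings have probability at least $\lambda/k$, the same accuracy costs $O_q(k^\alpha d\lambda^{-2}\log(2kd))$ additional samples, up to a constant factor in the main term (Theorem 2). This additional cost does not depend on $\varepsilon$.
3. The decoder bound is an equality for subcubes (Proposition 2). Moreover, every estimator needs $\Omega_q(k^\alpha/\varepsilon^2)$ samples when $\varepsilon\lesssim1/\sqrt{\log k}$, even for nearly uniform weights on a known support (Theorem 3).

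The table compares the resulting exponents of $k$.

| Fraction erased | 50% | 75% | 90% | 99% |
|---|---|---|---|---|
| Exponent implied by [11] | 2 | 6 | 18 | 198 |
| Optimal exponent $\alpha$ | 1.58 | 2.32 | 3.46 | 6.66 |

### 1.1 Related Work

**Population Recovery.** Dvir, Rao, Wigderson and Yehudayoff [6] introduced the lossy model and solved it in polynomial time for $q\gtrsim0.365$. Batman et al. [1] enlarged this range, and Moitra and Saks [10] covered every $q>0$. Polyanskiy, Suresh and Wu [11] found the optimal exponent for unrestricted support, and De, O'Donnell and Servedio [4] independently obtained closely related bounds.

Sparsity has mainly been used to handle bit flips, which can be simulated from erasures. For fixed noise, Wigderson and Yehudayoff [15] obtained complexity $k^{O(\log k)}$, and Lovett and Zhang [8] obtained $k^{O(\log\log k)}$. De, Saks and Tang [5] obtained a polynomial bound of degree $\widetilde O(q^{-4})$. Recovery on a known support is the core problem in this line of work. To our knowledge, its optimal exponent under erasures has not been determined before.

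**Learning from Incomplete Measurements.** AmbientGAN [2] and Ambient Diffusion [3] train generative models from masked data. Tachella, Chen and Davies [14] give conditions under which a low-dimensional model can be identified from incomplete measurements, and leave sample complexity aside. Our results quantify that cost for finite binary models.

**Techniques.** Our single-bit estimators are instances of augmented inverse probability weighting [12]. Induction over the sections of a set and their union is familiar from Sauer's lemma [13]. Reducing a sharp inequality on the cube to a scalar inequality is also an established method; see Kane and Tao [7]. Our support search adapts the branch-and-prune procedure of [6]. The new ingredient is the way the decoders of the two sections and their union are combined in Lemma 2.

## 2 Preliminaries

### 2.1 Masked Samples

**Observation Model.** A masking of $x\in\{0,1\}^d$ is a random string $y\in\{0,1,*\}^d$. Independently for each $j$, we have $y_j=x_j$ with probability $q$ and $y_j=*$ otherwise. We write $\mathbb E_x$ for expectation over this masking. A masked sample from $\mu$ is a masking of $x\sim\mu$. The parameter $q$ is known, and we set
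$$s=\frac{1-q}{q},\qquad\text{so that}\qquad 2^\beta=1+\frac s2 .$$

**Decoders.** Let $e_x\in\mathbb R^{\{0,1\}^d}$ be the standard basis vector indexed by $x$.

**Definition 1 (Decoder and energy).** A *decoder* for $S\subseteq\{0,1\}^d$ is a map $F:\{0,1,*\}^d\to\mathbb R^{\{0,1\}^d}$ such that $\mathbb E_xF(y)=e_x$ for every $x\in S$. Its *energy* is
$$\mathcal E(F)=\max_{x\in\{0,1\}^d}\mathbb E_x\|F(y)\|_2^2 .$$

Unbiasedness is required only on $S$, whereas the energy is measured on the entire cube. Our induction relies on this distinction.

### 2.2 Elementary Estimators

**Functions of One Masked Bit.** Given real numbers $M_0,M_1,H$, define
$$f(*)=H,\qquad f(i)=M_i+s(M_i-H),\quad i\in\{0,1\}.$$
Let $f'$ be built in the same way from $M_0',M_1',H'$. Since $qs=1-q$ and $1-q+qs^2=s$,
$$\mathbb E_if=M_i,\qquad \mathbb E_i[ff']=M_iM_i'+s(M_i-H)(M_i'-H').\tag{1}$$

**Median of Means.** Take $\ell$ groups of $N$ independent copies of a real random variable with variance at most $V$. With probability at least $1-e^{-\ell/8}$, the median of the group averages lies within $2\sqrt{V/N}$ of the mean [9].

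## 3 Framework

We construct decoders one coordinate at a time. A set $S\subseteq\{0,1\}^d$ has two sections and a projection,
$$S_i=\{x':(i,x')\in S\},\qquad U=S_0\cup S_1 .$$
The main difficulty is that the sections may have different sizes, while $U$ may be as large as $S$. Decoders for the sections alone do not give the desired bound. Adding a decoder for $U$ creates correlations about which the induction hypothesis says nothing. We remove these correlations by choosing coefficients that are orthogonal under both values of the first bit.

### 3.1 Decoders from a Known Support

For $z\in[0,1]$, define
$$\kappa(z)=\frac{sz}{1+sz},\qquad \rho(z)=\kappa(z)^2+s(1-\kappa(z))^2=\frac{s(1+sz^2)}{(1+sz)^2}.$$

**Lemma 1 (Orthogonal coefficients).** For each $i\in\{0,1\}$ and $z\in[0,1]$, there are functions $\varphi,\psi:\{0,1,*\}\to\mathbb R$ with the following moments.

| True bit | $\mathbb E\varphi$ | $\mathbb E\psi$ | $\mathbb E\varphi^2$ | $\mathbb E\psi^2$ | $\mathbb E\varphi\psi$ |
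|---|---|---|---|---|---|
| $i$ | $1$ | $\kappa(z)$ | $1+sz^2$ | $\rho(z)$ | $0$ |
| $1-i$ | $0$ | $1$ | $s(1-z)^2$ | $1$ | $0$ |

*Proof.* Apply (1) with $(M_i,M_{1-i},H)=(1,0,1-z)$ for $\varphi$ and $(\kappa(z),1,1)$ for $\psi$. Under bit $i$, the mixed moment is $\kappa(z)+sz(\kappa(z)-1)=0$. The other entries are immediate. ∎

The next definition records when these coefficients can be combined within a given energy budget.

**Definition 2 (Admissible pair).** A pair $(v_0,v_1)$ of nonnegative numbers is *admissible* if there are $\tau\ge0$ and $z_0,z_1\in[0,1]$ such that the numbers
$$X_0=(1-\tau\kappa(z_0))^2v_0,\qquad X_1=(1+\tau\kappa(z_1))^2v_1$$
satisfy
$$(1+sz_i^2)X_i+s(1-z_{1-i})^2X_{1-i}+\tau^2\rho(z_i)\le1,\qquad i=0,1.\tag{2}$$

Decreasing either entry of an admissible pair preserves admissibility.

**Lemma 2 (Combining decoders).** Let $F_0,F_1,F_U$ be decoders for $S_0,S_1,U$ with energies at most $v_0V$, $v_1V$ and $V$, respectively. If $(v_0,v_1)$ is admissible, then $S$ has a decoder with energy at most $V$.

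*Proof.* Take $\tau,z_0,z_1$ as in Definition 2, and let $\varphi_i,\psi_i$ be given by Lemma 1 for $(i,z_i)$. For $y=(y_1,y')$, set
$$
\begin{aligned}
G_0(y)&=(1-\tau\kappa(z_0))\,\varphi_0(y_1)F_0(y')+\tau\psi_0(y_1)F_U(y'),\\
G_1(y)&=(1+\tau\kappa(z_1))\,\varphi_1(y_1)F_1(y')-\tau\psi_1(y_1)F_U(y').
\end{aligned}
$$
Split $\mathbb R^{\{0,1\}^d}$ into two blocks according to the first bit, and define
$$F=\frac{1}{1+\tau^2}\,\bigl(G_0-\tau G_1,\ \tau G_0+G_1\bigr).$$

Given $x$, the observations $y_1$ and $y'$ are independent. If $x=(0,x')\in S$, then $F_0$ and $F_U$ have mean $e_{x'}$, and $\varphi_1$ has mean zero. Hence $(G_0,G_1)$ has mean $(e_{x'},-\tau e_{x'})$, and $\mathbb E_xF=(e_{x'},0)=e_x$. If $x=(1,x')\in S$, then $(G_0,G_1)$ has mean $(\tau e_{x'},e_{x'})$, and again $\mathbb E_xF=e_x$.

For the energy, note that
$$\|F\|_2^2=\frac{\|G_0\|_2^2+\|G_1\|_2^2}{1+\tau^2}.$$
Let $x=(i,x')$ be any point of the cube. The cross term in $\mathbb E_x\|G_j\|_2^2$ contains the factor $\mathbb E_i[\varphi_j\psi_j]=0$. Therefore
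$$
\begin{aligned}
\mathbb E_x\|G_i\|_2^2&\le V\bigl[(1+sz_i^2)X_i+\tau^2\rho(z_i)\bigr],\\
\mathbb E_x\|G_{1-i}\|_2^2&\le V\bigl[s(1-z_{1-i})^2X_{1-i}+\tau^2\bigr].
\end{aligned}
$$
By (2), the sum is at most $V(1+\tau^2)$. ∎

It remains to check the pairs that arise in the induction. We prove the following scalar statement in Appendix A.

**Proposition 1 (Every split is admissible).** For all $q\in(0,1)$ and $\xi\in[1/2,1)$, the pair $(\xi^\beta,(1-\xi)^\beta)$ is admissible.

**Theorem 1 (Decoder energy).** Every nonempty $S\subseteq\{0,1\}^d$ has a decoder $F$ with
$$\mathcal E(F)\le|S|^\beta .$$

*Proof.* We use induction on $d$. For $d=0$, take $F=1$. If only one section is nonempty, place its decoder in the corresponding block and put zero in the other block.

Otherwise, relabel the first bit so that $\xi=|S_0|/|S|\ge1/2$, and let $V=|S|^\beta$. By induction, $S_0$, $S_1$ and $U$ have decoders with energies at most $\xi^\beta V$, $(1-\xi)^\beta V$ and $|U|^\beta\le V$. Proposition 1 and Lemma 2 complete the step. ∎

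**Corollary 1 (Recovery on a known support).** Let $|S|\le k$. There is an estimator from $n$ masked samples such that, for every distribution $\mu$ on $S$,
$$\mathbb E\|\hat\mu-\mu\|_1^2\le k^\alpha/n .$$

*Proof.* The sample average of $F$ has mean $\mu$ and expected squared $\ell_2$ error at most $k^\beta/n$. Let $\hat\mu$ be its Euclidean projection onto the probability simplex over $S$. Projection does not increase this error, and $\|\hat\mu-\mu\|_1^2\le k\|\hat\mu-\mu\|_2^2$. ∎

**Remark 1.** The decoder for $U$ is essential to this argument under heavy masking. If $\tau=0$, adding the two inequalities in (2) gives $2^\beta(v_0+v_1)\le2$. For $q<1/3$ we have $\beta>1$, and every unbalanced split violates this condition.

### 3.2 Joint Support Learning and Distribution Recovery

When the support is unknown, we grow a list of prefixes. Theorem 1 bounds only the sum of the variances over a list, so some prefixes may be too noisy to test. We keep those prefixes, and the same bound shows that there are few of them.

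**Theorem 2 (Recovery with unknown support).** Let $\varepsilon,\lambda\in(0,1]$. There are an absolute constant $C$ and an estimator using at most
$$C\,q^{-2}k^\alpha\left(\frac1{\varepsilon^2}+\frac{d\log(2kd)}{\lambda^2}\right)$$
masked samples with the following guarantee. If $\mu$ is supported on at most $k$ strings, each of probability at least $\lambda/k$, then $\|\hat\mu-\mu\|_1\le\varepsilon$ with probability at least $9/10$.

*Proof.* Let $\mu_j$ be the marginal on the first $j$ bits. It has at most $k$ atoms, each of mass at least $\lambda/k$. We construct lists $L_j\subseteq\{0,1\}^j$ and weights $w_j$ on $L_j$ such that
$$\operatorname{supp}\mu_j\subseteq L_j,\qquad |L_j|\le2k,\qquad w_j\ge\mu_j,\qquad \sum_{u\in L_j}w_j(u)\le2.\tag{3}$$
We start with the empty string and give it weight one.

Suppose that (3) holds for $j-1$. Let $L=L_{j-1}\times\{0,1\}$, and give both extensions of $u$ the weight $w(u,i)=w_{j-1}(u)$. Then $|L|\le4k$, $w\ge\mu_j$ and $\sum w\le4$. Take a decoder $F$ for $L$ from Theorem 1, and compute
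$$V(u)=\sum_{x\in L}w(x)\,\mathbb E_x[F_u(y)^2],\qquad u\in L .$$
On a masked sample from $\mu_j$, the coordinate $F_u$ has mean $\mu_j(u)$ and variance at most $V(u)$. Moreover, $\sum_uV(u)\le4(4k)^\beta$.

Draw $\ell=\lceil8\ln(80kd)\rceil$ fresh groups of $N=\lceil64(4k)^\alpha/\lambda^2\rceil$ samples. Let $\tilde\mu(u)$ be the median-of-means estimate obtained from $F_u$, and put $r(u)=2\sqrt{V(u)/N}$. Then
$$\sum_{u\in L}r(u)^2\le\frac{\lambda^2}{16k}.\tag{4}$$
With conditional probability at least $1-1/(20d)$, we have $|\tilde\mu(u)-\mu_j(u)|\le r(u)$ for every $u\in L$. Assume this event, and define
$$w_j(u)=\tilde\mu(u)+r(u),\qquad L_j=\{u\in L:w_j(u)\ge\lambda/k\}.$$

We have $\mu_j\le w_j\le\mu_j+2r$, so every true prefix is kept. A prefix of mass zero is kept only if $r(u)\ge\lambda/(2k)$. By (4), there are at most $k/4$ such prefixes. Finally, Cauchy–Schwarz gives
$$\sum_{u\in L_j}w_j(u)\le1+2\sqrt{4k\cdot\frac{\lambda^2}{16k}}\le2 .$$
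This proves (3) for $j$.

With probability at least $19/20$, the list $L_d$ therefore contains the support and has size at most $2k$. Apply Corollary 1 to this list with $\lceil20(2k)^\alpha/\varepsilon^2\rceil$ fresh samples. By Markov's inequality, the error exceeds $\varepsilon$ with probability at most $1/20$. The stated sample count follows from $4^\alpha=(1+1/q)^2\le4q^{-2}$. ∎

Two limitations should be noted. First, Theorem 2 assumes a lower bound on the nonzero probabilities, which neither Corollary 1 nor [11] requires. Second, its additional term is linear in $d$. For fixed $q$ and $\lambda$, that term is dominated by the first once $\varepsilon^{-2}\ge d\log(2kd)$.

## 4 Optimality Properties

Let $k=2^r$ with $1\le r\le d$, and consider the subcube $Q=\{0,1\}^r\times\{0\}^{d-r}$. Let $P_0$ be the law of a masking $y$ of a uniform point $x\in Q$. For $T\subseteq[r]$, define
$$\chi_T(x)=(-1)^{\sum_{j\in T}x_j},\qquad \eta_T(y)=\mathbb E[\chi_T(x)\mid y].$$
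Thus $\eta_T(y)=\chi_T(x)$ if all bits in $T$ are revealed, and $\eta_T(y)=0$ otherwise. It follows that
$$\mathbb E_{P_0}[\eta_T\eta_{T'}]=q^{|T|}\mathbf 1\{T=T'\},\qquad \sum_{T\subseteq[r]}q^{-|T|}=k^\alpha.\tag{5}$$

**Proposition 2 (Subcubes are extremal).** Every decoder for $Q$ has energy at least $k^\beta$.

*Proof.* For $u\in Q$, unbiasedness gives $\mathbb E_{P_0}[F_u\eta_T]=\mathbb E[F_u(y)\chi_T(x)]=\chi_T(u)/k$. Bessel's inequality and (5) yield $\mathbb E_{P_0}F_u^2\ge k^{\alpha-2}$. Now sum over $u\in Q$. ∎

### 4.1 Application to Minimax Lower Bounds

The same spectrum limits all estimators, including biased and nonlinear ones. We use Le Cam's two-point argument, averaged over a Gaussian prior.

**Theorem 3 (Sample lower bound).** Let $\varepsilon\le1/(800\sqrt{\ln(40k)})$. Suppose that an estimator from $n$ masked samples achieves $\|\hat\mu-\mu\|_1\le\varepsilon$ with probability at least $9/10$ for every $\mu$ on $Q$ whose probabilities lie in $[1/(2k),3/(2k)]$. Then
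$$n>\frac{k^\alpha-1}{10^4\varepsilon^2}.$$

*Proof.* Since samples can be discarded, it suffices to rule out $n=\lfloor(k^\alpha-1)/(10^4\varepsilon^2)\rfloor\ge1$. Put $\sigma^2=(k^\alpha-1)/n$. Then
$$\sigma\ge100\varepsilon,\qquad \sigma^2\le2\cdot10^4\varepsilon^2\le\frac1{32\ln(40k)}.$$

Draw $f=\sum_{T\ne\emptyset}\theta_T\chi_T$ with independent coefficients $\theta_T\sim\mathcal N(0,q^{-|T|}/n)$. Each value $f(x)$ has variance $\sigma^2$. Hence
$$\Pr(\|f\|_\infty>1/4)\le2ke^{-1/(32\sigma^2)}\le1/20.\tag{6}$$
Let $\Omega$ be the set of mean-zero functions on $Q$ bounded by $1/2$. For $f\in\Omega$, the distribution $\mu_f=(1+f)/k$ belongs to the stated class. Its masked law $P_f$ satisfies
$$\frac{dP_f}{dP_0}=\mathbb E[1+f(x)\mid y]=1+\sum_{T\neq\emptyset}\theta_T\eta_T\ge\frac12 .$$

Fix $u\in Q$ and $t=1/10$, and consider the shift
$$g=\sum_{T\ne\emptyset}g_T\chi_T,\qquad g_T=\frac{t}{n\sigma}\,q^{-|T|}\chi_T(u).$$
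It satisfies $g(u)=\|g\|_\infty=t\sigma\le1/4$ and $n\sum_Tq^{|T|}g_T^2=t^2$. The Gaussian laws of $f$ and $f+g$ have KL divergence $t^2/2$, so their total variation distance is at most $t/2$.

If $f$ and $f+g$ both lie in $\Omega$, then (5) gives
$$\mathrm{KL}(P_{f+g}\,\|\,P_f)\le\chi^2(P_{f+g}\,\|\,P_f)\le2\sum_Tq^{|T|}g_T^2=\frac{2t^2}{n}.$$
By Pinsker's inequality, the corresponding laws of $n$ samples have total variation distance at most $t$.

For $f\in\Omega$, let $p_u(f)$ be the probability under $\mu_f$ that $|\hat\mu(u)-\mu_f(u)|\ge t\sigma/(2k)$. Set $p_u=0$ outside $\Omega$. Since $\mu_f(u)$ and $\mu_{f+g}(u)$ differ by $t\sigma/k$,
$$p_u(f)+p_u(f+g)\ge1-t\qquad\text{whenever }\|f\|_\infty\le1/4 .$$
Averaging over the prior and using (6), we obtain
$$2\,\mathbb Ep_u(f)+t/2\ge\tfrac{19}{20}(1-t).$$
Thus $\mathbb Ep_u(f)\ge2/5$ for every $u$.

Consequently, for some $f\in\Omega$, the expected fraction of strings with error at least $t\sigma/(2k)$ is at least $2/5$. This fraction is then at least $1/4$ with probability at least $1/5$. On that event, $\|\hat\mu-\mu_f\|_1\ge\sigma/80>\varepsilon$, which contradicts the assumed guarantee. ∎

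For powers of two, Corollary 1 and Theorem 3 agree up to an absolute constant, uniformly in $q$. For other $k\le2^d$, rounding down to a power of two loses at most a factor of order $1+1/q$. The hard distributions satisfy the assumption of Theorem 2 with $\lambda=1/2$, so the exponent there is also optimal.

## 5 Conclusion

Independent erasures change the cost of learning the weights of $k$ binary strings from $k/\varepsilon^2$ to $k^{\log_2(1+1/q)}/\varepsilon^2$. One formula covers all erasure rates. In particular, the transition at $q=1/2$ found for unrestricted support [11] does not occur here. Several extensions remain open.

**Extensions of the Support Setting.** We do not know whether the lower bound on the probabilities in Theorem 2 can be removed without changing the exponent. A string too rare to locate can still bias the decoder of a list that omits it. We have also not optimized the dependence on $d$ or analyzed running time.

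**Extensions of the Corruption Setting.** Lemma 2 uses a rotation of two sections, so larger alphabets require a further idea. Bit flips pose a different obstacle, because they lack the erasure symbol whose freely chosen value makes Lemma 1 possible.

## A Proof of Proposition 1

Write
$$h=s/2,\qquad m=1+h=2^\beta,\qquad v_0=\xi^\beta,\qquad v_1=(1-\xi)^\beta,$$
and put $a=1/v_0-1$ and $b=1/v_1-1$. Then $0\le a\le h\le b$. We first replace the fractional powers by an algebraic constraint.

**Lemma 3 (Hyperbola bound).** Let $\gamma=0$ if $\beta\ge1$, and $\gamma=1/17$ if $\beta<1$. Then
$$(a+\gamma)(b+\gamma)\ge(h+\gamma)^2 .$$

*Proof.* Put $c=1-\gamma$. The left side is $(\xi^{-\beta}-c)((1-\xi)^{-\beta}-c)$, and equality holds at $\xi=1/2$. Its logarithmic derivative is
$$\frac{\beta}{(1-\xi)-c(1-\xi)^{1+\beta}}-\frac{\beta}{\xi-c\xi^{1+\beta}}.$$
This is nonnegative provided that $cf(\xi)\le2\xi-1$, where $f(\xi)=\xi^{1+\beta}-(1-\xi)^{1+\beta}$.

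For $\beta\ge1$, the function $f$ is convex on $[1/2,1]$ and lies below its chord $2\xi-1$. For $\beta<1$, it is concave and lies below its tangent $(1+\beta)2^{-\beta}(2\xi-1)$. The claim follows because $(1+\beta)2^{-\beta}\le2/(e\ln2)<17/16$. ∎

We now choose the parameters in (2) separately in three ranges.

**Heavy Masking: $\beta\ge1$.** Let $g=\sqrt{v_0v_1}\le1/m$. If $g<1/(1+2s)$, enlarge the pair, keeping $v_1\le v_0\le1$, until $g=1/(1+2s)$, and update $a,b$ accordingly. It suffices to treat the enlarged pair.

Define $z\in[1/2,1]$ by $1/g=1+2sz^2$. Then
$$ab\ge4s^2z^2(1-z)^2.\tag{7}$$
Indeed, this is trivial for $z=1$. Otherwise the pair was not enlarged, and Lemma 3 gives $ab\ge s^2/4$.

Choose
$$z_0=z_1=z,\qquad \delta=\frac{\sqrt{v_0}-\sqrt{v_1}}{\sqrt{v_0}+\sqrt{v_1}},\qquad \tau=\frac{\delta}{\kappa(z)}.$$
Then $X_0=X_1=g(1-\delta^2)$ and $\tau^2\rho(z)=\delta^2(1+1/(sz^2))$. Also,
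$$\frac{\delta^2}{g(1-\delta^2)}=\frac{v_0+v_1-2g}{4g^2}=\frac{(1/g-1)^2-ab}{4}=s^2z^4-\frac{ab}4 .$$
Subtract $\delta^2$ from both sides of (2) and divide by $g(1-\delta^2)$. Both inequalities become
$$1+2sz^2+s(1-z)^2-\frac{ab}{4sz^2}\le1+2sz^2,$$
which is (7).

**Light Masking: $\beta\le1/2$.** Here $s<1$. For $\zeta\in[0,1]$, take $\tau=0$, $z_0=(1-\zeta)/2$ and $z_1=(1+\zeta)/2$. Both inequalities in (2) are equalities for the pair
$$u_0=\frac{1+s\zeta}{m+h\zeta^2},\qquad u_1=\frac{1-s\zeta}{m+h\zeta^2}.$$

Let $p=1/\beta\ge2$ and $M(t)=((1+t)^p+(1-t)^p)^{1/p}$. On $[0,1)$, the function $M$ is increasing, and
$$M''(t)=4(p-1)(1-t^2)^{p-2}M(t)^{1-2p}$$
is nonincreasing. Since $M'(0)=0$, the ratio $M'(t)/t$ is nonincreasing. Thus $M(s\zeta)$ is a concave function of $\zeta^2$.

This function equals $m$ at $\zeta=0$ and is at least $1+s=m+h$ at $\zeta=1$. Hence $M(s\zeta)\ge m+h\zeta^2$, which says that $u_0^p+u_1^p\ge1$.

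As $\zeta$ runs from $0$ to $1$, the value $u_0$ moves continuously from $1/m$ to $1$. Choose $\zeta$ with $u_0=v_0$. Then $u_1^p\ge1-\xi$, so $u_1\ge v_1$, as required.

**Intermediate Masking: $1/2<\beta<1$.** Now $\sqrt2-1<h<1$ and $\gamma=1/17$. For $\zeta\in[0,1]$, take
$$z_0=\frac12,\qquad z_1=\frac{1+\zeta}2,\qquad \tau=\frac{m\zeta}{1+m\zeta},$$
and abbreviate
$$R=1+2m\zeta+\zeta^2,\qquad \Delta=m(1+h\zeta)+\frac{h\zeta^2}2,\qquad K=1+(m+h)\zeta+\frac{h\zeta^2}{m+h\zeta}.$$
Substitution gives
$$1-\tau\kappa(z_0)=\frac{1+\zeta}{1+m\zeta},\qquad 1+\tau\kappa(z_1)=\frac{K}{1+m\zeta},\qquad 1-\tau^2\rho(z_0)=\frac{R}{(1+m\zeta)^2}.$$
The function $\rho$ decreases on $[0,1]$, so $\rho(z_1)\le\rho(z_0)$. If $X_0=(1+2h\zeta)X_1$, the first two terms in (2) sum to $\Delta X_1$ for both values of $i$. Taking $X_1=R/(\Delta(1+m\zeta)^2)$ therefore gives an admissible pair $\bigl(1/(1+a_\zeta),\,1/(1+b_\zeta)\bigr)$, where
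$$1+a_\zeta=\frac{(1+\zeta)^2\Delta}{R(1+2h\zeta)},\qquad 1+b_\zeta=\frac{K^2\Delta}{R}.$$
In particular, $a_0=b_0=h$ and $a_1=0$. We will show that
$$(a_\zeta+\gamma)(b_\zeta+\gamma)\le(h+\gamma)^2,\qquad 0\le\zeta<1.\tag{8}$$

This implies admissibility of $(v_0,v_1)$. If $b\ge b_1$, use $\zeta=1$. Otherwise, continuity gives $\zeta<1$ with $b_\zeta=b$, and Lemma 3 and (8) give $a_\zeta\le a$. Since (8) is an equality at $\zeta=0$, we assume $0<\zeta<1$ below.

*Step 1: bounding $a_\zeta$.* Put
$$J=1+m\zeta+\tfrac12\zeta^2,\qquad P=3m+\bigl(4h^2+6h+\tfrac32\bigr)\zeta+h\zeta^2-\tfrac12\zeta^3 .$$
Expansion gives the identities
$$(1+\zeta)^2\Delta-R(1+2h\zeta)=h(1-\zeta)^2J,\qquad R(1+2h\zeta)=(1-\zeta)^2J+\zeta P .$$
Thus $a_\zeta=h/(1+\omega)$, where $\omega=\zeta P/((1-\zeta)^2J)>0$. Moreover,
$$\Bigl(1+\frac\zeta2\Bigr)P-3mJ=\Bigl(h^2+\frac{3h}2\Bigr)\zeta+\Bigl(2h^2+\frac{5h}2-\frac34\Bigr)\zeta^2-\frac{1-h}2\zeta^3-\frac14\zeta^4 .$$
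For $h\ge0.4$, the right side is at least $0.76\zeta-0.3\zeta^3-0.25\zeta^4\ge0$. Hence
$$\frac{3m\zeta}{\omega}\le(1-\zeta)^2\Bigl(1+\frac\zeta2\Bigr)=1-\frac{3\zeta}2+\frac{\zeta^3}2.\tag{9}$$

*Step 2: bounding $b_\zeta$.* Using $(m+h)^2=1+4hm$, we find
$$K^2-R(1+2h\zeta)=h\zeta^2\left[\frac{2(1+h\zeta-h\zeta^2)}{m+h\zeta}+\frac{h\zeta^2}{(m+h\zeta)^2}\right]\le\frac{2h\zeta^2(1+h\zeta)}{m+h\zeta}.$$
Write $t=h\zeta\le\zeta$, so that $R\ge1+4t+t^2$. Then
$$
\begin{aligned}
(m+t)(1+t/2)-\Delta&=\tfrac t2(1-h)(1-\zeta)\ge0,\\
(1-t/2)R-(1+t)(1+t/2)&\ge t(1-t)(2+t/2)\ge0 .
\end{aligned}
$$
Combining these three bounds gives
$$1+b_\zeta\le\Delta(1+2h\zeta)+2h\zeta^2\Bigl(1-\frac{h\zeta}2\Bigr)=m+h\Bigl[3m\zeta+\bigl(\tfrac52+2hm\bigr)\zeta^2\Bigr].$$
Equivalently,
$$b_\zeta\le h(1+w),\qquad w=3m\zeta(1+c\zeta),\qquad c=\frac5{6m}+\frac{2h}3.\tag{10}$$

*Step 3: comparing the bounds.* Rearrangement shows that
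$$\Bigl(\frac h{1+\omega}+\gamma\Bigr)\bigl(h(1+w)+\gamma\bigr)\le(h+\gamma)^2
\quad\Longleftrightarrow\quad
\frac1w-\frac1\omega\ge\frac{\gamma}{h+\gamma}=\frac1{17h+1}.$$
By (9) and (10),
$$3m\Bigl(\frac1w-\frac1\omega\Bigr)\ge\frac32-\frac{\zeta^2}2-\frac{c}{1+c\zeta}.$$
The right side is concave in $\zeta$. It therefore suffices to compare its values at $\zeta=0$ and $\zeta=1$ with $3m/(17h+1)$. These two comparisons are
$$\frac5{6(1+h)}+\frac{2h}3+\frac{3(1+h)}{17h+1}\le\frac32,\qquad 2h^2-12h+\frac92\le0 .$$
Both left sides are convex in $h$. At $h=\sqrt2-1$, they are less than $1.40$ and $-0.12$, respectively. At $h=1$, they equal $17/12$ and $-11/2$. This proves (8) and completes the proof of Proposition 1. ∎
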